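# Modulo Sampling With Few Bits: Minimax Error on Long Records and the Value of the Folding Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernardo, Shah and Eldar obtained a mean squared error (MSE) of order $\mathrm{OF}^{-3}$ for a dithered modulo analog-to-digital converter (ADC) with $b>3$ bits and oversampling factor $\mathrm{OF}$. We determine how far any decoder can improve on this. We consider worst-case bandlimited inputs of bounded amplitude, arbitrarily long records, a dither unknown to the decoder, and large $\mathrm{OF}$. For $b\le 3$ there is a critical ratio of peak amplitude to modulo threshold. Below it, unfolding followed by lowpass filtering is asymptotically optimal. Above it, every decoder has an MSE comparable to the squared peak amplitude. Without the 1-bit folding information, the critical ratios for $b=1,2,3$ are exactly $1$, $1$ and $2$. With it, they are $1$, $3$ and $\Theta(\mathrm{OF}\log\mathrm{OF})$. In five of these six systems the optimal MSE is therefore of order $1/\mathrm{OF}$, and we find its exact constant. In the sixth it is $\Theta(\mathrm{OF}^{-3}\log^{-2}\mathrm{OF})$. For $b\ge4$ it is $2^{-\Theta(b\,\mathrm{OF})}$, with or without folding information.

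**Index Terms.** Modulo ADC, dithered quantization, folding information, minimax lower bounds.

## I. Introduction

An ADC with a fixed number of bits must trade range against resolution. A modulo ADC folds its input into a short interval $[-\lambda,\lambda)$ before quantizing, and leaves the decoder to undo the folds. A smaller $\lambda$ gives less quantization noise, so the accuracy is set by the smallest $\lambda$ at which unfolding remains possible.

Without quantization there is no such limit. A finite-energy bandlimited signal is determined by its folded samples at any rate above Nyquist [2], [3]. The inverse map is unstable, but becomes stable under an energy bound [4]. With bounded noise, higher-order differences unfold a dynamic range that is polynomial in $\mathrm{OF}$ [2], [5]. For Gaussian inputs, linear prediction gives exponentially small distortion, conditioned on the absence of unfolding errors [6].

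Bernardo, Shah and Eldar [1] studied a $b$-bit quantizer with triangular dither, with and without an extra bit that marks the sampling intervals containing a fold. Their MSE formula is of order $\mathrm{OF}^{-3}$ and does not depend on the record length. They require $b>3$ with the folding bit and $b>3+\log_2\zeta$, for a penalty $\zeta>1$, without it. They leave the one-bit quantizer open. Bernardo [7] later accounted for a noise term omitted in that analysis, at the price of a signal-dependent increase in $b$. Nair, Lehtomäki and Atzeni [8] unfold one-bit samples with different hardware, which also reports the direction of each fold.

The conditions in [1], [7] are sufficient conditions for particular algorithms. Cramér–Rao bounds have been derived for folded sinusoids [9], but we know of no result that says when *no* decoder can unfold the outputs of the systems in [1]. Our contributions are as follows.

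1. We prove that on long records, an unfolding error of arbitrarily small positive probability forces a large minimax MSE, provided that the amplitude range has room for a shifted copy of the signals involved (Lemma 2).
2. We find the exact critical dynamic range, and the exact asymptotic minimax MSE, for five of the six systems with $b\le3$ (Theorem 1). In particular, without the folding bit, $b>3$ is necessary for any rate better than $1/\mathrm{OF}$.
3. For $b=3$ with the folding bit, we show that the $\mathrm{OF}^{-3}$ law is attainable. It can be improved by a factor of order $\log^2\mathrm{OF}$ and no more (Theorem 2).
4. We complete the picture for $b\ge4$ by combining known ideas from prediction and sigma-delta modulation (Theorem 3).

Section II gives the model and the recovery methods. Section III contains the general bounds, and Section IV treats the three-bit system with folding information. Section V concludes, and the proofs are in the appendices.

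*Notation:* Time is measured in sampling periods, $L=\mathrm{OF}>1$, and $\sigma=\pi/L$. A function is *bandlimited* if it is real and bounded with spectrum in $[-\sigma,\sigma]$. It is then entire and satisfies Bernstein's bounds $\|f'\|_\infty\le\sigma\|f\|_\infty$ and $|f(z)|\le\|f\|_\infty e^{\sigma|\operatorname{Im}z|}$. Total variation distance is abbreviated TV.

## II. Problem Setup and Recovery Methods

### A. Modulo ADC With and Without Folding Information

For a modulo threshold $\lambda$ (called $\lambda'$ in [1]), write
$$f(t)=x_f(t)+2\lambda k_f(t),\qquad x_f(t)\in[-\lambda,\lambda),\quad k_f(t)\in\mathbb Z .$$
The odd multiples of $\lambda$ are the *folding levels*. The *folding bit* is $c[n]=1$ if $k_f$ is nonconstant on $[n,n+1]$, and $c[n]=0$ otherwise. As in [1], it records any crossing in the interval, even one that is reversed before the next sample.

For an integer $b\ge2$, the quantizer has step $\Delta=2\lambda/(2^b-2)$ and levels $\pm\Delta/2,\dots,\pm(2^b-1)\Delta/2$. An i.i.d. triangular dither on $(-\Delta,\Delta)$, unknown to the decoder, is added to $x_f(n)$. The outputs $q[n]$ are independent, and for each level $y$,
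$$\Pr\{q[n]=y\}=B\Big(\frac{y-x_f(n)}{\Delta}\Big),\qquad B(u)=\begin{cases}\frac34-u^2,&|u|\le\frac12,\\ \frac12\big(\frac32-|u|\big)^2,&\frac12\le|u|\le\frac32,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$
Thus $y$ is a possible output exactly when $|y-x_f(n)|<3\Delta/2$.

This design is undefined for $b=1$. There we use a comparator with uniform dither, so that $\Delta=2\lambda$ and $\Pr\{q[n]=\pm\lambda\}=(1\pm x_f(n)/\lambda)/2$. For every $b$, the noise $\epsilon[n]=q[n]-x_f(n)$ has mean zero and variance at most $\Delta^2/4$ [10].

Let $\mathcal F_N$ consist of the bandlimited $f\in L^1(\mathbb R)$ with $\|f\|_\infty<A$ and with $|f(t)|<\lambda$ for $t\notin[1,N]$. Put $\beta=A/\lambda\ge1$. The case $\beta=1$ is a conventional ADC.

A decoder knows all parameters and observes every output symbol. The $n$-th symbol is $(q[n],c[n])$ if the folding bit is provided, and $q[n]$ otherwise. The minimax MSE on long records and its optimum over the threshold are
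$$R(\beta)=\limsup_{N\to\infty}\ \inf_{\hat f}\ \sup_{f\in\mathcal F_N}\frac1N\sum_{n=1}^N\mathbb E\,|\hat f[n]-f(n)|^2,\qquad R^*=\inf_{\beta\ge1}R(\beta).$$
The signals in our lower bounds have vanishing energy outside $[1,N]$, so they also meet the truncation assumption of [1].

### B. Signal Recovery

Each method below forms an unfolded sequence $y$, equal to $q$ outside $[1,N]$, and applies the ideal lowpass filter. Put
$$R_0(\beta)=\frac{\Delta^2}{4L}=\frac{A^2}{\beta^2L\,\max\{1,2^b-2\}^2}.$$
For $b\ge2$, this is the MSE computed in [1] under perfect unfolding.

Suppose that $y[n]=f(n)+\epsilon'[n]+e[n]$, where the $\epsilon'[n]$ are independent and centered with variance at most $\Delta^2/4$, and $e$ is supported in $[1,N]$. The filter preserves $f$, has energy $1/L$, and is a contraction on $\ell_2$. Hence
$$\sqrt{\mathrm{MSE}}\le\sqrt{R_0(\beta)}+\max_n\big(\mathbb E\,e[n]^2\big)^{1/2}.\tag{2}$$

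For $b\ge2$, call an index $n$ *signed* if $|q[n]|\ge3\Delta/2$. By (1), $x_f(n)$ is then nonzero and has the sign of $q[n]$.

**Method 1 ($b=3$, no folding bit).** A *sign change* is a pair $0\le m<n$ of successive signed indices with $q[m]q[n]<0$. It is *adjacent* if $m=n-1$. Start a counter at $\hat k=0$ and scan $n=1,\dots,N$.

- If an adjacent sign change ends at $n$, add $\operatorname{sgn}q[n-1]$ to $\hat k$.
- If a nonadjacent sign change ends at $n$, reset $\hat k$ to zero.

At every $n$, then output $y[n]=q[n]+2\lambda\operatorname{sgn}\hat k$, with $\operatorname{sgn}0=0$.

**Method 2 ($b=2$, folding bit).** Cut $\mathbb Z$ into *runs* by separating $n$ from $n+1$ whenever $c[n]=1$. A run is *long* if it has at least $w=\lceil16\ln L\rceil$ samples. Read its entry sign $e_1$ from a signed index among its first $w$ samples, and its exit sign $e_2$ from one among its last $w$ samples.

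On infinite runs put $y=q$. Initialize $\hat\tau$ to the exit sign of the leftmost run, and scan the finite runs from left to right.

- On a short run, put $y[n]=\lambda\hat\tau$.
- On a long run, put $y[n]=q[n]+\lambda(\hat\tau-e_1)$. Then, if both signs were read and they differ, set $\hat\tau=e_2$.

A sign that is needed but could not be read is replaced by $+1$.

**Method 3 ($b=3$, folding bit).** Choose any $g\in\mathcal F_N$ under which the observed symbols at $0\le n\le N$ are possible. Put $y[n]=q[n]+2\lambda k_g(n)$.

**Method 4 ($b\ge4$).** This is unfolding by prediction [3], [6], with the filter $h_0=1,h_1,h_2,\dots$ of Appendix D. For $n=1,\dots,N$, choose the $y[n]\in q[n]+2\lambda\mathbb Z$ for which $\sum_{j\ge0}h_jy[n-j]\in[-\lambda,\lambda)$.

## III. Lower Bounds and Recovery Guarantees

### A. Two Lower Bounds for All Decoders

The first bound shows that, at a given threshold, nonlinear processing cannot improve the formula of [1] asymptotically.

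**Lemma 1.** *With or without the folding bit, $R(\beta)\ge(1-o(1))R_0(\beta)$ as $L\to\infty$, uniformly in $b$ and $\beta$.*

*Proof.* See Appendix A. ∎

The second bound concerns unfolding. A *transition* is a bandlimited $\psi$ with two properties:

- It has limits $\psi(\pm\infty)$, and $\psi(t)-\psi(\pm\infty)=O(t^{-2})$ as $t\to\pm\infty$.
- None of the numbers $\psi(\pm\infty)$, $\psi(n)$, $\max_{[n,n+1]}\psi$ and $\min_{[n,n+1]}\psi$, for $n\in\mathbb Z$, is a folding level.

A *slip pair* consists of transitions $\ell$ and $s$ with
$$\ell(-\infty)=\ell(+\infty)=s(-\infty)=v,\qquad s(+\infty)=v+2\lambda,$$
such that at every $n$ some output symbol is possible under both. The pair is *masked* if, at every $n$, each symbol possible under $s$ is possible under $\ell$. Its *span* $\mathcal I$ is the smallest closed interval containing the ranges of $\ell$, $\ell+2\lambda$ and $s$.

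**Lemma 2.** *Let $K\ge1$ be an integer. Suppose that a slip pair satisfies $\mathcal I+2\lambda i\subset(-A,A)$ for $K+1$ consecutive integers $i$, or for $K$ consecutive integers if the pair is masked. Then $R(\beta)\ge K^2\lambda^2$.*

*Proof.* See Appendix B. ∎

A slip pair is confusable only in Shannon's zero-error sense [12]. Its two signals may be distinguishable with certainty except on an event of tiny probability $p$. Moreover, rare errors need not accumulate, because a decoder can use the amplitude bound to resynchronize. Methods 1 and 2 do exactly this.

The proof therefore hides the *absence* of a slip. Consider a long string of copies of $\ell$, with one $s$ at a random position. With probability about $p$, its output looks like that of a string with no $s$. Among very many such strings, one that really has no $s$ goes unnoticed, and it leaves the signal offset by $2\lambda$. The last step is the standard second-moment argument for a planted alternative [13].

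### B. Exact Critical Dynamic Range for $b\le3$

**Theorem 1.** *Define $\beta_c$ for five systems as follows.*

| | $b=1$ | $b=2$ | $b=3$ |
|---|---|---|---|
| without folding bit | $1$ | $1$ | $2$ |
| with folding bit | $1$ | $3$ | (see Theorem 2) |

*(i) As $L\to\infty$, $R(\beta)=(1+o(1))R_0(\beta)$ uniformly for $1\le\beta\le\beta_c$.*

*(ii) If $\beta>\beta_c$, then $R(\beta)\ge\max\{A/4,\ A-3\lambda\}^2$ for every $L>1$.*

*Proof.* See Appendix C. ∎

Above $\beta_c$, no amount of oversampling makes the error small. For large $\beta$, the bound in (ii) approaches $A^2$, which is achieved by the decoder that outputs zero.

The values $2$ and $3$ come from landmarks in the output. If $A\le2\lambda$, the folded signal passes through zero only where $f$ does. If $A\le3\lambda$, the only complete cell between two folding levels is the central one. In either case, an observation that certifies the landmark erases all earlier errors. Once $A$ is larger, the landmark has a second copy and Lemma 2 applies.

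### C. The Remaining Systems

**Theorem 2.** *Let $b=3$, with the folding bit. There are absolute constants $a_1,L_0>0$ such that the following hold for $L\ge L_0$.*

*(i) If $\beta\le a_1L\ln L$, then Method 3 unfolds every $f\in\mathcal F_N$ with probability one, for every $N$.*

*(ii) If $\beta\ge50L\ln L$, then $R(\beta)\ge A^2/4$.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *There are absolute constants $a_2,a_3>0$ such that the following hold for $b\ge4$ and $L\ge10$, with or without the folding bit. If $\ln\beta\le\lfloor a_2bL\rfloor$, then Method 4 unfolds every $f\in\mathcal F_N$ with probability one, for every $N$. Conversely, $R^*\ge a_3A^22^{-4(b+1)L}$.*

*Proof.* See Appendix D. ∎

The first part of Theorem 3 joins the predictors of [3], [6] with Güntürk's idea of using high-order filters of bounded $\ell_1$ norm [11]. The second part is the usual entropy bound. Combining the three theorems with Lemma 1 and (2) gives the following summary.

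**Corollary 1.** *As $\mathrm{OF}\to\infty$, the normalized minimax MSE $R^*/A^2$ behaves as follows.*

| $b$ | without folding bit | with folding bit |
|---|---|---|
| $1$ | $\sim 1/\mathrm{OF}$ | $\sim 1/\mathrm{OF}$ |
| $2$ | $\sim 1/(4\,\mathrm{OF})$ | $\sim 1/(36\,\mathrm{OF})$ |
| $3$ | $\sim 1/(144\,\mathrm{OF})$ | $\Theta\big(\mathrm{OF}^{-3}\log^{-2}\mathrm{OF}\big)$ |
| $\ge4$ | $2^{-\Theta(b\,\mathrm{OF})}$ | $2^{-\Theta(b\,\mathrm{OF})}$ |

We compare this with [1] for large $\mathrm{OF}$. Without the folding bit, the penalty $\log_2\zeta$ can be removed by changing the decoder, but $b>3$ cannot be weakened. With the folding bit, $b>3$ can be weakened to $b\ge3$ and no further. A uniformly dithered one-bit modulo ADC has no asymptotic advantage over its conventional counterpart in any guarantee that is uniform in the record length.

*Remark:* Lemma 2 uses at least of order $p^{-2}$ transitions, so its records are very long. It does not exclude good performance on short records or on typical inputs. The dither also matters. An undithered three-bit quantizer on $[-\lambda,\lambda)$ has error at most $\lambda/8$, and the filter of Appendix D for $b=4$ then unfolds an exponentially large range. Thus, at three bits and without the folding bit, adding the dither changes the minimax rate from exponential to $1/\mathrm{OF}$.

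## IV. Case Study: Three Bits and a Folding Bit

At $b=3$ we have $\lambda=3\Delta$. Two folded samples can share an output only if they differ by less than half a period. Two signals can therefore drift a full period apart unnoticed, but with no margin at the moment when they are half a period apart.

With the folding bit, both signals must cross a folding level in that sampling interval. Since they are half a period apart, they must move by about half a period per sample or more. Bernstein's inequality then requires $\beta$ to be at least of order $L$, which is the scale used in [1].

The logarithm has an arithmetic origin. The difference of the two signals cannot appear abruptly. It exceeds a small negative power of $L$ over much of a preceding stretch of order $L\log L$ samples. During that time no folding level may fall between the two samples, so the folded samples must avoid an arc. A fast signal with appreciable curvature cannot avoid an arc, because its samples are equidistributed modulo $2\lambda$. The signals must therefore follow a nearly straight ramp for order $L\log L$ samples, which takes amplitude of order $\lambda L\log L$.

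Conversely, a ramp of one period per sample is invisible after folding and sets every folding bit to one. Appendix E makes both directions rigorous.

## V. Conclusion

For worst-case inputs on long records, we determined the large-$\mathrm{OF}$ behavior of the minimax MSE of both dithered modulo ADCs of [1]. The answer is exact to first order in five systems. It is exact up to a constant factor for three bits with folding information, and up to a constant in the exponent for $b\ge4$. The folding bit gains nothing at one bit, a factor of nine at two bits, and a factor of order $(\mathrm{OF}\log\mathrm{OF})^2$ at three bits. We did not optimize the constants in Theorems 2 and 3, and we do not know an efficient implementation of Method 3.

## Appendix A: Proof of Lemma 1

The following kernel is used throughout the appendices. For even $m\ge4$, let
$$\kappa_m(t)=\gamma_m\Big(\frac{\sin(\sigma t/m)}{\sigma t/m}\Big)^m,\qquad S_m(t)=\int_{-\infty}^t\kappa_m(u)\,du,$$
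with $\gamma_m$ chosen so that $\int\kappa_m=1$. The function $S_m$ is bandlimited and increases strictly from $0$ to $1$, with tails $O(|t|^{1-m})$. Write $S=S_4$. In this appendix, $o(1)$ refers to $N\to\infty$.

For $0<\eta\le1$, take a real Schwartz function $\phi$ with spectrum in $[-\pi,\pi]$ whose translates by $(1+\eta)\mathbb Z$ are orthonormal (a smooth root-Nyquist pulse). Put
$$\phi_j(t)=L^{-1/2}\phi\big(t/L-(1+\eta)j\big),\qquad C_\eta=\sup_t\sum_j|\phi(t-(1+\eta)j)|.$$
The sample sequences of the $\phi_j$ are orthonormal in $\ell_2$. Let $\mathcal J$ be the set of $j$ with $(1+\eta)Lj\in[2\sqrt N,N-2\sqrt N]$, so that $|\mathcal J|\sim N/((1+\eta)L)$. Consider
$$f=x_0W+\sum_{j\in\mathcal J}\theta_j\phi_j,\qquad W(t)=S(t-\sqrt N)-S(t-N+\sqrt N),\tag{3}$$
with bounded coefficients $\theta_j$. Given a decoder, put $\hat\theta_j=\sum_{n=1}^N(\hat f[n]-x_0W(n))\phi_j(n)$. Bessel's inequality and the decay of $\phi$ give
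$$\sum_{j\in\mathcal J}(\hat\theta_j-\theta_j)^2\le\sum_{n=1}^N|\hat f[n]-f(n)|^2+o(1).\tag{4}$$

Now let $\eta<1/4$. Take $x_0=\Delta/2$ for $b\ge2$ and $x_0=0$ for $b=1$. Draw the $\theta_j$ independently with density $\alpha^{-1}\cos^2(\pi\theta/2\alpha)$ on $[-\alpha,\alpha]$, where $\alpha=\eta\Delta\sqrt L/C_\eta$. Then $|f-x_0W|\le\eta\Delta$. Hence $\|f\|_\infty<\lambda$, $f\in\mathcal F_N$, and $c\equiv0$.

The output probabilities are $C^1$ functions of the input $x$. At $x=x_0+u\Delta$ with $|u|<1/2$, their Fisher information is
$$\frac{1}{\Delta^2}\Big(4+\frac{4u^2}{3/4-u^2}\Big)\quad(b\ge2),\qquad\frac{4}{\Delta^2(1-4u^2)}\quad(b=1).$$
For $b\ge2$ it is $\Delta$-periodic in $x$. In both cases it is at most $6/\Delta^2$ on the range of $f$. Each $\phi_j$ has all but $o(1)$ of its energy where $W=1-o(1)$. So the total Fisher information about $\theta_j$ is at most $(4+O(\eta^2)+o(1))/\Delta^2$.

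The van Trees inequality [14] states that the Bayes MSE is at least the reciprocal of the sum of the mean Fisher information and the prior's information. Here the latter is $\pi^2/\alpha^2$. Apply it to $\theta_j$, with the other coefficients revealed, for finitely many samples. Then pass to all samples by martingale convergence. With (4), this yields
$$R(\beta)\ge\frac{\Delta^2}{(1+\eta)L\,\big(4+O(\eta^2)+\pi^2C_\eta^2/(\eta^2L)\big)}.$$
Let $L\to\infty$ and then $\eta\to0$. ∎

## Appendix B: Proof of Lemma 2

Let $P_\psi$ denote the law of the whole output for input $\psi$. It is a product measure, and it is unchanged when a multiple of $2\lambda$ is added to $\psi$. Any two values that are not folding levels can be joined by a monotone transition, obtained by scaling $S$ and shifting it generically in time. Let $r$ be such a transition from $v+2\lambda$ to $v$.

**Step 1: overlap.** Let $d_n$ be the TV between the $n$-th factors of $P_\ell$ and $P_s$. By hypothesis $d_n<1$. For large $|n|$, both folding bits vanish and the folded samples differ by $O(n^{-2})$. The output probabilities are Lipschitz in the folded sample, so $\sum d_n<\infty$.

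Coupling the factors optimally shows that $P_\ell$ and $P_s$ have a common component of mass $p=\prod(1-d_n)>0$.

**Step 2: hiding an offset.** Regard $\ell,s,r$ as letters with heights $0,1,-1$. The *ideal output* of a word consists of an independent draw from $P_\psi$ for each of its letters $\psi$. Given $\varepsilon>0$, we construct random words $U$ and $V$ of the same fixed length whose ideal outputs are within TV $\varepsilon$. The word $U$ has total height $0$. The word $V$ has total height $+1$ in the masked case and $-1$ in the general case.

If probability measures satisfy $Q'\le CP$, then
$$\mathrm{TV}\Big(\frac1M\sum_{i=1}^MP^{\otimes(i-1)}\otimes Q\otimes P^{\otimes(M-i)},\ P^{\otimes M}\Big)\le\mathrm{TV}(Q,Q')+\sqrt{C/M}.\tag{5}$$
Indeed, with $Q'$ in place of $Q$, the density of the mixture with respect to $P^{\otimes M}$ is an average of $M$ i.i.d. variables with mean $1$ and second moment at most $C$.

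*Masked case.* Take $P=P_\ell$ and $Q=P_s$. Obtain $Q'$ from $Q$ by replacing the factors with $|n|>n_0$ by those of $P$. Then $\mathrm{TV}(Q,Q')\le\sum_{|n|>n_0}d_n$, and masking gives $Q'\le CP$ for some finite $C$. Let $U=\ell^M$, and obtain $V$ by changing a uniformly chosen letter to $s$. By (5), it suffices to take $n_0$ and then $M$ large.

*General case.* Consider a channel that erases each $\ell$ or $s$ independently with probability $p$ and reveals all other letters. By Step 1, the ideal output can be simulated from the output of this channel, by drawing from the common component at each erasure. It therefore suffices to bound the TV for the erasure channel.

Let $P$ and $Q$ be its output laws for the respective blocks
$$\ell^{\,j-1}s\,\ell^{\,m-j}\,r\quad(j\text{ uniform in }\{1,\dots,m\})\qquad\text{and}\qquad\ell^{\,m}r.$$
Take an output of the second block with $i$ erasures. Its $P$-probability is $i/m$ times its $Q$-probability, because $j$ must be an erased position. Let $Q'$ be $Q$ conditioned on $i\ge1$. Then $\mathrm{TV}(Q,Q')=(1-p)^m$, and $Q'\le2mP$ once $(1-p)^m\le1/2$.

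Let $U$ consist of $M$ independent blocks of the first kind. Obtain $V$ by replacing a uniformly chosen block with $\ell^mr$. By (5), it suffices to take $m$ and then $M$ large.

**Step 3: two random signals.** Using independent copies, form the words $U_1\cdots U_KV_1\cdots V_K$ and $V_1\cdots V_KU_1\cdots U_K$. Their ideal outputs are within TV $2K\varepsilon$. Their total heights agree, but their heights at the midpoint differ by $K$.

Start at $v$, and add a multiple of $2\lambda$ to each letter so that it starts where the previous one ends. In the general case, the pieces lie in the intervals $\mathcal I-2\lambda i$ with $0\le i\le K$. In the masked case, they lie in $\mathcal I+2\lambda i$ with $0\le i<K$. After translating the pair by a multiple of $2\lambda$, we may assume that these intervals lie in $(-A,A)$.

Prepend a monotone transition from $0$ to $v$, and append one from the final value to $0$. These two pieces are the same for both words. Call the resulting pieces $\psi_1,\dots,\psi_{2J}$. They are drawn from a finite set that does not depend on $N$.

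Let $T=\lfloor\sqrt N\rfloor$, and let $t_1,\dots,t_{2J}$ be the times $T,2T,\dots,JT,\ N-JT,\dots,N-T$. Define
$$f(t)=\sum_{j=1}^{2J}\big(\psi_j(t-t_j)-\psi_j(-\infty)\big).$$
This function is bandlimited and is $O(t^{-2})$ at infinity.

Let $I_j$ be the set of times nearest to $t_j$. For $t$ within distance $1$ of $I_j$, the limits telescope and give
$$|f(t)-\psi_j(t-t_j)|\le C\sum_{i\ne j}|t-t_i|^{-2}.$$
The right side is $O(T^{-2})$, and its sum over the integers of $I_j$ is $O(1/T)$. In particular, $f\in\mathcal F_N$ for large $N$.

The numbers listed in the definition of a transition converge to its limits as $n\to\pm\infty$, so they keep a positive distance from the folding levels. For large $N$, the signals $f$ and $\psi_j(\cdot-t_j)$ therefore have the same $k(n)$ and $c[n]$ for $n\in I_j$. Hence $P_f$ is within TV $O(1/T)$ of the law obtained by splicing the ideal outputs along the $I_j$. Splicing is the same map for both words. The outputs of the two random signals are thus within TV $2K\varepsilon+o(1)$.

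**Step 4: the error.** At $N-O(\sqrt N)$ middle samples, the two signals are within $o(1)$ of constants $a$ and $a'$ with $|a-a'|=2\lambda K$. For every real $y$,
$$\tfrac12\big((y-a)^2+(y-a')^2\big)\ge K^2\lambda^2.$$
Integrating against the common part of the two output laws gives $R(\beta)\ge(1-2K\varepsilon)K^2\lambda^2$. Let $\varepsilon\to0$. ∎

## Appendix C: Proof of Theorem 1

### A. Part (i)

The lower bound is Lemma 1. If $\beta=1$, there are no folds, and (2) applies with $y=q$. In the two remaining cases, take $\Delta=1$ and put $d=A\sigma=O(1/L)$, so that $\|f'\|_\infty\le d$. By (2), it suffices to show that $\mathbb E\,e[n]^2=o(1/L)$, uniformly in $N$, $f$ and $n$.

**Case $b=3$, no folding bit.** Here $\lambda=3$ and $|f|<6$. Assume $d<1$, and use Method 1.

Suppose that $k_f(n)\ne k_f(n-1)$. Then $x_f(n-1)$ and $x_f(n)$ have opposite signs and magnitudes above $2$. By (1), $(n-1,n)$ is an adjacent sign change, and the counter receives the correct increment.

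Call every other sign change *central*. Along a central sign change, $k_f$ is constant on the samples while $x_f$ changes sign. Thus $f$ takes the value $6k_f$, which forces $k_f=0$. It follows that the counter can be wrong at time $n$ only if the last central sign change up to $n$ is adjacent, say $(j-1,j)$.

In that event, $f(j-1)f(j)<0$, so $|f(j)|\le d$. Any two successive signed indices at which $f$ has opposite signs form a central sign change: a change of $k_f$ between them would make them adjacent and close to the same level $\pm3$, so $k_f=0$ at both. Hence the following event occurs:
$$G_j=\{\,j-1\text{ is the last signed index}\le n\text{ at which }f\text{ has the sign of }f(j-1)\,\}.$$

Consider the indices $j\le n$ with $f(j-1)f(j)<0$. The event $G_j$ is independent of $q[j]$, and at most two of the $G_j$ can occur together. By (1), $j$ is signed with probability $f(j)^2/2\le d^2/2$. Therefore
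$$\Pr\{\hat k\ne k_f(n)\text{ at time }n\}\le\frac{d^2}2\sum_j\Pr(G_j)\le d^2 .$$
Since $k_f\in\{-1,0,1\}$, we obtain $\mathbb E\,e[n]^2\le144d^2=O(L^{-2})$.

**Case $b=2$, folding bit.** Here $\lambda=1$ and $|f|<3$, so the only levels met are $\pm1$. Assume $(w+1)d\le1/2$, and use Method 2.

The runs are determined by $f$, the finite ones lie in $[1,N]$, and $k_f$ is constant on each. Let $\tau$ and $\tau'$ be the levels met just before and just after a finite run. On a short run, $\tau'=\tau$ and $|f-\tau|\le wd$.

On the first $w$ samples of a long run, $x_f$ is within $1/2$ of the odd integer $\tau-2k_f$, which must be $\pm1$. Each of these samples is signed with probability $x_f^2/2\ge1/8$. So the entry sign equals $\tau-2k_f$ whenever it is read, and it is unread with probability at most $(7/8)^w\le L^{-2}$. The same holds for the exit sign and $\tau'-2k_f$.

The two signs differ exactly when $\tau'\ne\tau$. In that case $k_f=0$, and the exit sign is $\tau'$. The exit sign of the leftmost run is likewise the first level met.

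Fix $n$ in a finite run. We have $\hat\tau=\tau$ on that run if both signs were read on the last earlier run with $\tau'\ne\tau$. If there is no such run, it suffices that the exit sign of the leftmost run was read. Including the current entry sign, at most three specified signs are needed.

Let $\epsilon'=0$ on short runs and $\epsilon'=\epsilon$ elsewhere. Then $|e[n]|\le wd$ with probability at least $1-3L^{-2}$, and $|e[n]|\le4$ always. Thus $\mathbb E\,e[n]^2=O(L^{-2}\ln^2L)$.

### B. Part (ii)

Let $\Gamma(t)=\int_{|t|}^\infty z\kappa_4(z)\,dz$. This function is even, positive, strictly decreasing in $|t|$, and $O(t^{-2})$. It is bandlimited because $\Gamma'(t)=-t\kappa_4(t)$.

Put $u=0$ if $b=3$, and $u=-\lambda$ if $b\le2$. Let $0<\delta<\lambda/2$. For times $t_*$ and $t_0<t_1$, with $\bar t=(t_0+t_1)/2$, define
$$s(t)=u+\delta+2\lambda S(t-t_*),\qquad\ell(t)=u+\delta-\delta\,\frac{\Gamma(\theta(t-\bar t))}{\Gamma(\theta(t_1-\bar t))}.$$
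Choose $\theta\in(0,1]$ so small that the ratio is at most $2$. Then $|\ell-u|\le\delta$, and $\ell<u$ exactly on $(t_0,t_1)$. The span lies in $[u-\delta,\ u+2\lambda+\delta]$. With the choices below, both functions are transitions.

*No folding bit, $b\in\{2,3\}$.* Let $t_0$ and $t_1$ be the times at which $s$ equals $u+\lambda$ and $u+2\lambda$. Choose $t_*$ so that neither is an integer. At every $n$, the folded samples of $\ell$ and $s$ then lie both in $(0,\lambda)$ or both in $(-\lambda,0)$.

- For $b=3$, the output $3\Delta/2$ is possible throughout $(0,\lambda)$, and $-3\Delta/2$ throughout $(-\lambda,0)$. So we have a slip pair.
- For $b=2$, the set of possible outputs is constant on each of these intervals. So the pair is masked.

*Folding bit, $b\in\{1,2\}$.* Choose $t_*$ so that $s(1/2)=\lambda$, and take $(t_0,t_1)=(1/4,3/4)$. Both signals have $c[n]=1$ exactly at $n=0$, and all folded samples lie in $(-\lambda,\lambda)$.

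- For $b=2$, the output $\Delta/2$ is always possible. So we have a slip pair.
- For $b=1$, both outputs are always possible. So the pair is masked, with or without the folding bit.

For small $\delta$, the number of translates of $[u-\delta,u+2\lambda+\delta]$ by $2\lambda\mathbb Z$ that lie in $(-A,A)$ is the largest odd integer strictly below $\beta$ if $u=-\lambda$. If $u=0$, it is the largest even integer strictly below $\beta$.

When $\beta>\beta_c$, this number is at least $1$ in the masked cases and at least $2$ in the others. It is always at least $\beta-2$. Lemma 2 therefore applies with $K\ge\max\{1,\beta-3\}\ge\beta/4$. ∎

## Appendix D: Proof of Theorem 3

**Unfolding.** Put $u=b/10^4$, $r=1-e\sigma\in(0,1)$, and $m=\lfloor u/(e\sigma)\rfloor$. Define
$$\sum_{j\ge0}h_jz^j=(1-z)^2G(z),\qquad G(z)=\Big(\frac{1-z}{1-rz}\Big)^m.$$
On $|z|=1$ we have $|1-z|/|1-rz|\le2/(1+r)\le e^{1-r}$. Since $m(1-r)\le u$, it follows that $|G|\le e^u$ and $|(1-z)^2G'|\le2ue^u$. Since $G(0)=1$, Parseval's identity gives $\|G-1\|_2^2\le e^{2u}-1\le2ue^{2u}$.

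The function $(1-z)^2(G-1)$ vanishes at zero, and its derivative has $L^2$ norm at most $(4\sqrt{2u}+2u)e^u$. By the Cauchy–Schwarz inequality, the $\ell_1$ norm of its coefficients is at most $\pi/\sqrt6$ times that bound. Hence, for every $b\ge4$,
$$\|h\|_1\le4+8(\sqrt u+u)e^u\le0.3\,(2^b-2).$$
Because $|\epsilon[n]|<3\lambda/(2^b-2)$, we get $|h*\epsilon|\le0.9\lambda$.

The $(m+2)$-th differences of $f$ are at most $\sigma^{m+2}A$ in magnitude, and the coefficients of $(1-rz)^{-m}$ are nonnegative with sum $(e\sigma)^{-m}$. If $\beta\le e^m$, then
$$|h*f|\le\sigma^2e^{-m}A<0.1\lambda.$$
So $|h*(f+\epsilon)|<\lambda$, and induction on $n$ shows that Method 4 returns $y=f+\epsilon$. We may take $a_2=1/(10^4\pi e)$.

**Converse.** Fix $\beta$. Use (3) with $\eta=1$, $x_0=0$, and independent $\theta_j$ uniform on $|\theta_j|\le A\sqrt L/(2C_1)$. As $N\to\infty$, both $\sup_{t\notin[1,N]}|f(t)|$ and $\sum_{n\notin[1,N]}|f(n)|$ tend to zero. Hence $f\in\mathcal F_N$ for large $N$.

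We may assume $|\hat f|\le A$. Replacing the outputs outside $[1,N]$ by those of the zero signal then changes the MSE by $o(1)$. The remaining outputs carry at most $(b+1)N$ bits.

The Shannon lower bound [18] states that an i.i.d. source uniform on an interval of length $l$, described with $\nu$ bits per symbol, has distortion at least $l^22^{-2\nu}/(2\pi e)$. With (4) and $|\mathcal J|\sim N/(2L)$, this gives
$$R(\beta)\ge\frac{A^2}{4\pi eC_1^2}\,2^{-4(b+1)L}.\qquad∎$$

## Appendix E: Proof of Theorem 2

Take $2\lambda=1$. Then $\Delta=1/6$, $A=\beta/2$, and the folding levels are the half-integers. All asymptotic notation refers to $L\to\infty$ and is uniform in $N$ and in the signals.

### A. Part (i)

We use three classical results.

- **Minimum modulus** [15, Ch. I, Thm. 11, with $\eta=1/32$]. Let $F$ be holomorphic on $|z|\le2eX$, with $F(0)=1$ and $|F|\le M$. Then $|F|\ge M^{-7}$ on $|z|\le X$, outside discs whose radii sum to at most $X/8$.
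- **Van der Corput** [16, Thm. 2.2]. Let $\varphi$ be real and $C^2$, with $0<\mu\le|\varphi''|\le3\mu$ on an interval $I$ of length at least $1$. Then $\big|\sum_{n\in I}e^{2\pi i\varphi(n)}\big|\le C(|I|\mu^{1/2}+\mu^{-1/2})$.
- **Erdős–Turán** [17, Ch. 2, Thm. 2.5]. For any integer $J\ge1$, the fraction of the points $y_1,\dots,y_M$ lying in an arc of $\mathbb R/\mathbb Z$ differs from the length of the arc by at most $C/J+C\sum_{j=1}^J(jM)^{-1}\big|\sum_ne^{2\pi ijy_n}\big|$.

Fix $a>0$ with $8\sqrt{2ea}<10^{-3}$. Put $X=aL\ln L$ and $a_1=a/8$, so that $2A\le X/8$.

Suppose that $f,g\in\mathcal F_N$ can produce the same symbols at $0\le n\le N$. By (1), $|x_f(n)-x_g(n)|<1/2$ at these indices. We must show that $k_f=k_g$ on $\mathbb Z$. Suppose not, and shift time so that the first disagreement is at $n=1$.

Put $D=g-f$. Then $|D(0)|<1/2<|D(1)|$. Before the record starts, $|D|<1$. From the sample preceding the record up to time $0$, the samples of $D$ are below $1/2$ in magnitude, and $\|D''\|_\infty\le2A\sigma^2=o(1)$. Hence $|D|\le1$ on $(-\infty,0]$.

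**Step 1: the difference varies slowly.** Let $r=L\ln L$ and $t\le0$. On $|z|\le r$ we have $|D(t+z)|\le2Ae^{\sigma r}\le L^6$. On the slit $[-r,0]$ we have $|D(t+z)|\le1$.

In the slit disc, the function $\frac4\pi\operatorname{Re}\arctan\sqrt{z/r}$ is harmonic. It equals $1$ on the circle and $0$ on the slit, and it is at most $\frac4\pi\sqrt{|z|/r}$. The maximum principle gives
$$\ln|D(t+z)|\le8\sqrt{|z|\ln L/L}\qquad(t\le0,\ |z|\le r).\tag{6}$$
Cauchy's estimate on discs of radius $L/\ln L$ yields
$$|D'|=O(\ln L/L)\quad\text{on }(-\infty,1].\tag{7}$$
In particular, $|D|=1/2+o(1)$ on $[0,1]$.

**Step 2: the signal is curved somewhere.** The difference $k_g-k_f$ changes between $0$ and $1$, so the common folding bit $c[0]$ is $1$. Thus $f(t')$ and $g(t'')$ are half-integers for some $t',t''\in[0,1]$. Then $f(t'')=g(t'')-D(t'')$ is within $o(1)$ of an integer, so $|f(t')-f(t'')|\ge1/2-o(1)$. Since $\|f''\|_\infty=o(1)$, we get $|f'(0)|\ge1/4$.

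By the mean value theorem, $|f'|\le2A/X\le1/8$ somewhere in $[-X,0]$. Therefore $|f''(t_0)|\ge1/(8X)$ for some $t_0\in[-X,0]$.

**Step 3: curvature and separation occur together.** On $|z|\le2eX$, inequality (6) and Bernstein's bounds give
$$\Big|\frac{D(z)}{D(0)}\Big|\le4L^{8\sqrt{2ea}},\qquad\Big|\frac{f''(t_0+z)}{f''(t_0)}\Big|\le(\sigma X)^2L^{2\pi ea}.$$
Both bounds are at most $L^{0.001}$ for large $L$. Apply the minimum modulus theorem to both functions. Each exceptional family covers at most a quarter of $[-X,0]$. So some $t_1\in[-X,0]$ satisfies
$$|D(t_1)|\ge2L^{-0.01},\qquad|f''(t_1)|\ge2L^{-1.01}.$$

Let $I=[t_1-L^{3/4},t_1]$ and $\mu=|f''(t_1)|/2$, so that $L^{-1.01}\le\mu\le L^{-0.99}$. By (7), $D$ has constant sign on $I$, and $|D|\ge L^{-0.01}$ there. Since $\|f'''\|_\infty=O(L^{-2}\ln L)$, we also have $\mu\le|f''|\le3\mu$ on $I$.

**Step 4: equidistribution.** Apply van der Corput's bound to $jf$, and the Erdős–Turán inequality with $J=\lceil L^{1/4}\rceil$. The discrepancy of the samples $f(n)$, $n\in I$, modulo $1$ is
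$$O\big(J^{-1}+(J\mu)^{1/2}+\mu^{-1/2}L^{-3/4}\big)=O(L^{-0.24}).$$
So these samples meet every open arc of length $L^{-0.01}$. In particular, some $n\in I$ has $|x_f(n)-\frac12\operatorname{sgn}D(n)|<L^{-0.01}$. Then $x_f(n)+D(n)\notin[-\frac12,\frac12)$, which means that $k_g(n)\ne k_f(n)$. Since $n\le0$, this contradicts the choice of the first disagreement.

### B. Part (ii)

Let $m$ be the least even integer with $m\ge4\ln L$, and put $T=em/\sigma$.

**Kernel estimates.** The unnormalized kernel $\kappa_m/\gamma_m$ is at least $1/2$ on $[-1,1]$. Its integral is at most $mL$, the value obtained by lowering the exponent to $2$. Hence $1/(mL)\le\gamma_m\le1$, and
$$S_m(\tfrac12)-\tfrac12=\tfrac12-S_m(-\tfrac12)\ge\frac1{4mL}.\tag{8}$$
For $|t|\ge T$, we have $\kappa_m(t)\le(m/\sigma|t|)^m\le e^{-m}(T/|t|)^3$. Also,
$$e^{-m}T^2=o\big(1/(mL)\big).\tag{9}$$

**The pair.** Define $\rho_0(t)=t$ for $|t|\le3T$, $\rho_0(t)=0$ for $t<-3T$, and $\rho_0(t)=1/2$ for $t>3T$. Put $\rho=\kappa_m*\rho_0$. Then $\|\rho\|_\infty\le3T$. Since $\kappa_m$ is even, for $|t|\le2T$ we have
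$$|\rho(t)-t|\le\int_{|u|>T}4|u|\kappa_m(u)\,du\le8e^{-m}T^2.$$

For $0\le\theta\le1/(16mL)$, define
$$\ell(t)=\theta+\tfrac14+\rho(t)-\tfrac12S_m(t-\tfrac12),\qquad s(t)=\theta+\tfrac14+\rho(t)+\tfrac12S_m(t-\tfrac12).$$
These functions have the limits required of a slip pair, with $v=\theta+1/4$. They are transitions for all but countably many $\theta$.

**On the ramp.** For $|n|\le2T$, (9) gives $|\theta+\rho(n)-n|<1/(8mL)$. By (8):

- If $n\le0$, then $\ell(n)-n$ and $s(n)-n$ both lie in $(0,\frac12)$.
- If $n\ge1$, then $\ell(n)-n$ and $s(n)-n-1$ both lie in $(-\frac12,0)$.

So $3\Delta/2$ or $-3\Delta/2$ is a common output at each such $n$. Both $k_\ell(n)$ and $k_s(n)$ increase strictly on this range. Hence both folding bits equal $1$ whenever $[n,n+1]\subset[-2T,2T]$.

**Off the ramp.** On any other interval $[n,n+1]$, the function $s$ differs from $\ell$ (if $n<0$) or from $\ell+1$ (if $n>0$) by at most $\delta_n=4e^{-m}T^3/n^2$. Discard each $\theta$ for which, for some such $n$, one of $\ell(n)$, $\max_{[n,n+1]}\ell$ and $\min_{[n,n+1]}\ell$ is within $\delta_n$ of a folding level.

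The discarded set has measure at most $6\sum\delta_n=O(e^{-m}T^2)$. By (9), a set of $\theta$ of positive measure remains. For such $\theta$, the two folding bits agree off the ramp, and $|x_\ell(n)-x_s(n)|\le\delta_n<\Delta$. The quantizer level nearest to $x_\ell(n)$ is then a common output.

We have constructed a slip pair whose span lies in $[-3T-2,3T+2]$. At least $\beta-6T-5$ consecutive integer translates of this interval lie in $(-A,A)$, so Lemma 2 applies with $K\ge\beta-6T-6$. Since $T\sim(4e/\pi)L\ln L$, the hypothesis $\beta\ge50L\ln L$ gives $K\ge\beta/2$ for large $L$. Thus $R(\beta)\ge A^2/4$. ∎
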